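# Kernel Discriminant Analysis with Large Bandwidths : Limiting Classifiers and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-scale kernel classifiers use a wide range of bandwidths, including very large ones. Ghosh, Chaudhuri and Sengupta showed that the resulting misclassification probability tends to that of a trivial or a quadratic rule. Their argument assumes six moments, keeps the ratio of the two bandwidths fixed, and lets the sample sizes diverge first. This article determines the limits when the bandwidths and the sample sizes diverge in any manner. In the non-degenerate case, we give an explicit approximation that holds almost surely and uniformly in all four quantities. For the usual kernels it needs only second moments, and these are necessary. When the quadratic rule degenerates, a polynomial of possibly higher degree replaces it. We list all the limits in this case, find the exact order of bandwidth at which the classifier becomes random, and obtain the limiting error at that order. For the Gaussian kernel and its scale mixtures, the polynomial is computed explicitly, and the polynomials that can occur are exactly those with constant Laplacian. Finally, we construct two populations with all moments finite for which no such polynomial exists and every classifier is a large bandwidth limit.

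**Keywords and Phrases :** Bayes risk, critical curve, flat limit, harmonic polynomial, misclassification probability, order of contact, P-value type measure.

## 1 Introduction

Consider two populations on $R^d$ with densities $f_1,f_2$ and positive prior probabilities $\pi_1,\pi_2$. The Bayes rule assigns $x$ to the population with the larger value of $\pi_jf_j(x)$. Given independent training samples $X_{j1},\dots,X_{jn_j}$ from $f_j$, kernel discriminant analysis (see e.g., Hand, 1982; Scott, 1992) replaces $f_j$ by

$$\hat f_{jh_j}(x)=n_j^{-1}h_j^{-d}\sum_{i=1}^{n_j}K\{(x-X_{ji})/h_j\},$$

where $K$ is a density with a mode at the origin. Thus $\hat{\mathtt d}(x)=1$ if $\pi_1\hat f_{1h_1}(x)>\pi_2\hat f_{2h_2}(x)$, and $\hat{\mathtt d}(x)=2$ otherwise. We write $\Delta_c$ for the misclassification probability of this rule given the training data, and $\Delta=E\Delta_c$.

Much of the theory concerns shrinking bandwidths (see e.g., Hall and Kang, 2005). However, large bandwidths can also classify well. Scott (1992) noted that they make the Gaussian kernel rule nearly linear, and Ghosh and Chaudhuri (2004) studied the effect on $\Delta$ and the role of the priors.

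The closest result to ours is Theorem 4.1 of Ghosh, Chaudhuri and Sengupta (2006), which we call the GCS theorem. It assumes that $K$ has bounded third derivatives, that both populations have sixth moments, and that $h_2/h_1$ is constant. Put $C=(\pi_2/\pi_1)^{1/d}$. As the sample sizes and then the bandwidths diverge, $\Delta$ tends to $\pi_1$ if $h_2/h_1<C$, to $\pi_2$ if $h_2/h_1>C$, and to the error of a specified quadratic rule if $h_2/h_1=C$.

Large bandwidth limits have also been found for density and regression estimates (Jones, 1993; Moriyama, 2026), support vector machines (Keerthi and Lin, 2003) and kernel principal components (Alvarez, 2026). Polynomial limits of high degree are familiar in kernel interpolation and Gaussian process regression (Driscoll and Fornberg, 2002; Barthelmé *et al.*, 2023), and we share with that work the device of expanding in the inverse bandwidth. For comparisons of two distributions, Andersson and Molén (2026) and Radzikowski and Modrzejewski (2026) show that wide kernels detect only the difference of the means at leading order. To our knowledge, the following questions about the kernel classifier have remained open.

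(i) What are its limits when $n_1,n_2,h_1,h_2$ diverge together without any relation among them, and how many moments are needed?

(ii) What happens when the quadratic rule is constant? This occurs whenever the priors and the means are equal. The last part of the GCS theorem tacitly excludes an identically zero quadratic, and Section 4 gives an example where that rule has error $1/2$ while the iterated limit of $\Delta$ is the Bayes risk.

(iii) Which class boundaries can be obtained with infinitely large bandwidths?

Section 2 answers (i) and (ii) for general smooth kernels, the main result being Theorem 2.3. Section 3 answers (iii) for the Gaussian kernel and its scale mixtures. Section 4 contains examples, and all proofs are given in the Appendix.

## 2 Limits of the kernel classifier : arbitrary bandwidths and sample sizes

Let $X_j$ have density $f_j$, and put $f=\pi_1f_1+\pi_2f_2$. For a function $g$, the rule that chooses class 1 on $\{g>0\}$ has error

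$$R(g)=\pi_1\int_{g\le0}f_1+\pi_2\int_{g>0}f_2 .$$

A *divergent sequence* is a non-random sequence of quadruples $(n_1,n_2,h_1,h_2)$ whose four entries all tend to infinity. We say that the classifier *converges to the set* $B$ if $E\int|I\{\hat{\mathtt d}=1\}-I_B|\,f\to0$.

Let $q$ be the lowest positive order at which $K$ has a non-zero derivative at the origin. Then

$$K(u)/K(0)=1+p(u)+o(\|u\|^q),$$

where $p\not\equiv0$ is a homogeneous polynomial of degree $q$. For the usual kernels, $q=2$ and $p(u)=u'\nabla^2K(0)u/\{2K(0)\}$. We use the following condition for integers $k\ge q$.

**A($k$) :** $K$ and its derivatives up to order $k$ are bounded and continuous, and $E\|X_j\|^k<\infty$ for $j=1,2$.

### 2.1 The non-degenerate case

Define a polynomial $U$ and a function $\theta$ of the bandwidths by

$$U(x)=Ep(x-X_1)-C^{-q}Ep(x-X_2),\qquad \theta=h_1^q\log\frac{\pi_1h_2^d}{\pi_2h_1^d}.$$

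In almost sure statements, the training samples are initial segments of two infinite i.i.d. sequences.

**Theorem 2.1 :** *Suppose that A($q$) holds and $U$ is not constant. Then, with probability one,*

$$\lim_{T\to\infty}\ \sup_{n_1,n_2,h_1,h_2\ge T}\ \int\big|I\{\hat{\mathtt d}(x)=1\}-I\{U(x)+\theta>0\}\big|\,f(x)\,dx=0 .$$

*In particular, $\Delta-R(U+\theta)\to0$ along every divergent sequence.*

For $q=2$, the three cases of the GCS theorem correspond to $\theta\to-\infty$, $\theta\to\infty$ and $\theta=0$. Every intermediate threshold also occurs, along a curve whose ratio $h_2/h_1$ tends to $C$. Because the approximation is uniform, it applies to diverging bandwidths chosen from the data.

The next theorem shows that the moment condition cannot be weakened. For $q=2$, its assumption on $p$ says that $\nabla^2K(0)$ is negative definite.

**Theorem 2.2 :** *Suppose that $p(u)<0$ for $u\neq0$, and that $E\|X_j\|^q=\infty$ for some $j$. Then there are two divergent sequences with the same bandwidths such that the classifier converges to $R^d$ along one and to the empty set along the other.*

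Hence, without $q$ moments, no non-random rule depending only on the populations and the bandwidths approximates the kernel classifier.

### 2.2 The general case : critical curve and order of contact

If $\pi_1\ne\pi_2$, the leading term of $U$ is $(1-C^{-q})p$, so Theorem 2.1 applies. For $q=2$ and non-singular $\nabla^2K(0)$, the polynomial $U$ is constant exactly when the priors and the means are equal. To cover such problems, put $S_{jh}(x)=E\hat f_{jh}(x)$ and

$$L(x;h_1,h_2)=\log\frac{\pi_1S_{1h_1}(x)}{\pi_2S_{2h_2}(x)},\qquad b=L(0;h_1,h_2).$$

For each $x$, these are well defined when both bandwidths are large.

**Lemma 2.1 :** *Suppose that A($k$) holds. For every large $h$, there is a unique $\psi(h)\in[Ch/e,\,Che]$ with $L(0;h,\psi(h))=0$, and $\psi(h)/h\to C$. There are polynomials $Q_q,\dots,Q_k$, vanishing at the origin, such that for every $x$,*

$$L(x;h,\psi(h))=\sum_{i=q}^kh^{-i}Q_i(x)+o(h^{-k}).$$

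*Moreover, $Q_q=U-U(0)$.*

We call $h_2=\psi(h_1)$ the *critical curve*. The first index $r$ with $Q_r\not\equiv0$ is the *order of contact* of the two populations, and $Q=Q_r$ is their *limiting discriminant*. The non-degenerate case is $r=q$. If A($k$) holds for every $k$ and all the $Q_i$ vanish, we put $r=\infty$.

Let $n=n_1n_2/(n_1+n_2)$. Three quantities compete in the classifier: the offset $b$, a signal of order $h_1^{-r}$, and a sampling error of order $n^{-1/2}h_1^{-q}$. Let $\rho$ be the Euclidean norm of the vector formed by these three. By compactness, every divergent sequence has a subsequence along which

$$n/n_1\to\lambda,\qquad \rho^{-1}\big(b,\ h_1^{-r},\ n^{-1/2}h_1^{-q}\big)\to(\alpha,\beta,\gamma). \tag{2.1}$$

Let $W$ be the random polynomial with centered jointly normal coefficients and covariance

$$\mathrm{Cov}\{W(x),W(y)\}=\lambda\,\mathrm{Cov}\{p(x-X_1),p(y-X_1)\}+(1-\lambda)C^{-2q}\,\mathrm{Cov}\{p(x-X_2),p(y-X_2)\}.$$

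Its degree is at most $q-1$, so it is linear for the usual kernels. Its variance $\sigma^2(x)$ is positive for every $x$, because $X_j$ has a density and the level sets of a non-constant polynomial are Lebesgue null. Below, $\Phi$ is the standard normal distribution function.

**Theorem 2.3 :** *Suppose that the order of contact $r$ is finite, that A($r$) holds, and that $E\|X_j\|^{2q}<\infty$ for $j=1,2$. Consider a divergent sequence satisfying (2.1), and put $G=\alpha+\beta Q+\gamma W$.*

*(a) $\Delta_c$ converges in distribution to $R(G)$, and $\Delta\to ER(G)$.*

*(b) If $\gamma=0$, the classifier converges to the set $\{\alpha+\beta Q>0\}$.*

*(c) If $\gamma>0$, the classifier does not converge to any set, and*

$$\Delta\to\pi_1+\int\Phi\left\{\frac{\alpha+\beta Q(x)}{\gamma\,\sigma(x)}\right\}\{\pi_2f_2(x)-\pi_1f_1(x)\}\,dx .$$

*(d) If $r>q$, every $\lambda\in[0,1]$ and every unit vector $(\alpha,\beta,\gamma)$ with $\beta,\gamma\ge0$ arise together from some divergent sequence. If $r=q$, the vectors that arise are exactly the unit vectors with $\beta\ge0$ and $\gamma=0$.*

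The theorem therefore lists all limit points of $\Delta$. The sets to which the classifier can converge are, up to $f$-null sets, exactly

$$\{Q>\tau\},\qquad -\infty\le\tau\le\infty .$$

Convergence to a non-trivial set requires $\gamma=0$ and $\beta>0$ along every subsequence satisfying (2.1). It therefore requires

$$h_1=o\big(n^{1/\{2(r-q)\}}\big)\quad\text{when } r>q. \tag{2.2}$$

Conversely, (2.2) and $h_1^rb\to-\tau$ give convergence to $\{Q>\tau\}$. So the bandwidths may grow arbitrarily fast if and only if $r=q$. We do not claim that the moment conditions are minimal when $r>q$.

Suppose that the Bayes risk is less than $\min(\pi_1,\pi_2)$. The limit in (c) then exceeds the Bayes risk, since $0<\Phi<1$. Hence large bandwidths can attain the Bayes risk if and only if some $\{Q>\tau\}$ is a Bayes region for class 1.

### 2.3 Consequences for the discrimination measures

Ghosh *et al.* (2006) display the evidence for class 1 through the estimated posterior $\mathcal P(1\mid x)=\pi_1\hat f_{1h_1}(x)/\sum_j\pi_j\hat f_{jh_j}(x)$ and the P-value type measure $\Phi\{Z(x)\}$. Here

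$$Z(x)=\frac{\pi_1\hat f_{1h_1}(x)-\pi_2\hat f_{2h_2}(x)}{\{\pi_1^2s_1^2(x)/n_1+\pi_2^2s_2^2(x)/n_2\}^{1/2}},$$

and $s_j^2(x)$ is the sample variance of the values $h_j^{-d}K\{(x-X_{ji})/h_j\}$. Their Theorem 2.1 shows that, for fixed bandwidths, $\Phi\{Z(x)\}$ approaches 0 or 1 exponentially fast. We obtain the exact behavior for diverging bandwidths near the critical curve.

**Corollary 2.1 :** *In the setting of Theorem 2.3, suppose that $b\to0$, and fix $x$. Then $\{\mathcal P(1\mid x)-1/2\}/\rho$ converges in distribution to $G(x)/4$. If $\gamma=0$ and $G(x)\ne0$, then*

$$-\log\big|\Phi\{Z(x)\}-I\{G(x)>0\}\big|=\{1+o_P(1)\}\,\frac{n\,h_1^{2q}\rho^2\,G(x)^2}{2\sigma^2(x)} .$$

*If $\gamma>0$, then $Z(x)$ is asymptotically normal with mean $\{\alpha+\beta Q(x)\}/\{\gamma\sigma(x)\}$ and variance one.*

On the critical curve, the exponent is of order $nh_1^{-2(r-q)}$. The P-value plot thus loses its sharpness at the same bandwidths at which the classifier becomes random.

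## 3 Gaussian kernels and their mixtures : which boundaries can occur

In this section,

$$K(u)=K(0)\,E\exp(-V\|u\|^2), \tag{3.1}$$

where $V$ is a positive random variable with all moments finite. A constant $V$ gives a Gaussian kernel, and a gamma distributed $V$ gives the Student and Cauchy kernels. All derivatives of $K$ are bounded, and $q=2$. We assume that the populations have all moments, and we denote their means by $\mu_1,\mu_2$.

### 3.1 Computation of the limiting discriminant

Put

$$c_i=(-1)^iE(V^i)/i!,\qquad D_i(x)=E\|x-X_1\|^{2i}-E\|x-X_2\|^{2i}.$$

Let $l$ be the first index with $D_l\not\equiv0$, if there is one. The symbol $\doteq$ denotes equality up to an additive term not depending on $x$.

**Theorem 3.1 :** *Let $K$ have the form (3.1). If $\pi_1\ne\pi_2$, then $r=2$ and $Q\doteq c_1(\|x-\mu_1\|^2-C^{-2}\|x-\mu_2\|^2)$. If $\pi_1=\pi_2$, the following cases are exhaustive.*

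*(a) If $D_l$ is not constant, then $r=2l$ and $Q\doteq c_lD_l$.*

*(b) If $D_l\equiv\delta\ne0$, and either $l\ge2$ or $K$ is not Gaussian, then $r=2l+2$ and*

$$Q(x)\doteq c_{l+1}D_{l+1}(x)-(1+2/d)\,c_1c_l\,\delta\,\|x-\mu_2\|^2 .$$

*(c) If $D_1\equiv\delta\neq0$ and $K$ is Gaussian, convolve the population having the smaller total variance with $N(0,|\delta|d^{-1}\mathbf I_d)$. This leaves $r$ and $Q$ unchanged, and the new pair has $D_1\equiv0$.*

*(d) All the $D_i$ vanish if and only if the populations have the same moments of all orders. In that case $r=\infty$.*

In case (a), the family of limiting regions is the same for all kernels of the form (3.1), since $c_l$ always has the sign $(-1)^l$.

### 3.2 Characterization of the limiting boundaries

Write $\mathrm{Lap}=\sum_i\partial^2/\partial x_i^2$.

**Theorem 3.2 :** *Fix a kernel of the form (3.1). Whenever $r<\infty$, $\mathrm{Lap}\,Q$ is constant. Conversely, let $F$ be any non-constant polynomial with constant Laplacian. Then there are two bounded densities on the unit ball for which, under equal priors, $r<\infty$ and $Q\doteq\eta F$ for some $\eta>0$.*

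On the real line, a limiting rule therefore has at most two boundary points, however many moments the populations share. For $d\ge2$, boundaries of every degree occur. Their shape is restricted by the maximum principle, which implies that at most one of $\{Q>\tau\}$ and $\{Q<\tau\}$ can have a bounded component.

### 3.3 Infinite order of contact

The assumption $r<\infty$ cannot be removed from this description.

**Theorem 3.3 :** *Let $K$ be the standard Gaussian kernel, and let $\pi_1=\pi_2$. In every dimension, there is a pair of densities with all moments finite and Bayes risk zero that has the following property. For every Borel set $B$, the classifier converges to $B$ along some divergent sequence with $h_1=h_2$ and $n_1=n_2$. In particular, every number in $[0,1]$ is a limit of $\Delta$.*

Gaussian smoothing is the heat flow, and these results are related to work on its zero sets at large times (Chung, 2012; Ishii, 2021). The proof of Theorem 3.3 superposes functions on widely separated scales. This idea comes from the construction of universal solutions of the heat equation by Vázquez and Zuazua (2002) and Cazenave, Dickstein and Weissler (2003).

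## 4 Some illustrative examples

The kernel is standard Gaussian and the priors are equal, unless stated otherwise.

• **Normal location problem :** Let $f_j=N(\mu_j,\mathbf I_d)$ with $\mu_1\ne\mu_2$. Then $U=\log(f_1/f_2)$. By Theorem 2.1, $\Delta$ tends to the Bayes risk if and only if $\theta\to0$, which is equivalent to $h_2^2-h_1^2\to0$. The choice $h_2=h_1+1$ gives the limit $1/2$, although $h_2/h_1\to1$. With unequal priors, the non-trivial limiting regions are balls or their complements. None is a half-space, so no divergent sequence attains the Bayes risk.

• **Normal populations with interchanged variances :** Let $d=2$, and let the populations be centered normal with dispersion matrices $\mathrm{diag}(s^2,1)$ and $\mathrm{diag}(1,s^2)$, where $s>1$. Here $U\equiv0$, so the quadratic rule of the GCS theorem has error $1/2$. We have $D_1\equiv0$ and $D_2=4(s^2-1)(x_1^2-x_2^2)$. Hence $r=4$, $Q=D_2/8$, and $\{Q>0\}$ is the Bayes region.

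Take $h_1=h_2=h$, so that $b=0$ by symmetry, and take $n_1=n_2$. If $\sqrt n/h^2\to\zeta<\infty$, then

$$\Delta\to\frac12-\frac12\int(f_1-f_2)\,\Phi(\zeta Q/\sigma),\qquad \sigma^2(x)=\frac{(s^2+1)\|x\|^2+s^4+1}{2}.$$

As $\zeta$ increases from $0$ to $\infty$, this decreases strictly from $1/2$ to the Bayes risk, which is about $0.205$ for $s=3$. The Bayes risk is attained exactly when $h=o(n^{1/4})$.

• **Alternating sectors :** Let $u$ be the uniform density on the unit disc, and let $F(x)=\mathrm{Re}(x_1+\mathrm ix_2)^m$ with $m\ge2$. Put $f_1=(1+F)u$ and $f_2=(1-F)u$. In complex notation, expanding $(x-y)^i(\bar x-\bar y)^i$ gives $D_i\equiv0$ for $i<m$ and $D_m=2(-1)^mF/(m+1)$. Thus $r=2m$ and $Q$ is a positive multiple of $F$. A common diverging bandwidth has $b=0$, and it recovers the $2m$ sectors of the Bayes rule if and only if $h=o(n^{1/(4m-4)})$.

• **Normal scale problem :** Let $f_1=N(0,s^2\mathbf I_d)$ and $f_2=N(0,\mathbf I_d)$ with $s>1$. For a Student kernel, Theorem 3.1(b) gives $r=4$ and $Q=(d+2)(s^2-1)\mathrm{Var}(V)\|x\|^2$. Suitable large bandwidths therefore attain the Bayes risk. For the Gaussian kernel, $L$ vanishes identically on the critical curve $h_2^2=h_1^2+s^2-1$. The proof of Theorem 2.3(a)–(c) then applies with $h_1^{-r}$ replaced by zero. Every limit is trivial or random, and the Bayes risk is never attained.

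## Appendix

**Preliminaries.** Put $\epsilon_j=1/h_j$, $\epsilon=\epsilon_1$ and $w=\log\{h_2/(Ch_1)\}$. Then $\epsilon_2=\epsilon e^{-w}/C$ and $\theta=dw\,\epsilon^{-q}$. Let $E_j$ and $\hat E_j$ denote averages with respect to $f_j$ and the $j$-th training sample. Define

$$\kappa_{x,\epsilon}(y)=\epsilon^{-q}\left[\frac{K\{\epsilon(x-y)\}}{K(0)}-1\right],\qquad A_j(x,\epsilon)=\frac{EK\{\epsilon(x-X_j)\}}{K(0)}=1+\epsilon^qE_j\kappa_{x,\epsilon},$$

and let $a_j=\log A_j$. Then

$$L(x;h_1,h_2)=\Lambda(x,\epsilon,w):=dw+a_1(x,\epsilon)-a_2(x,\epsilon e^{-w}/C). \tag{A.1}$$

Whenever both density estimates are positive at $x$, the sample version of $L$ is

$$\hat L(x)=dw+\log(1+\epsilon_1^q\hat E_1\kappa_{x,\epsilon_1})-\log(1+\epsilon_2^q\hat E_2\kappa_{x,\epsilon_2}), \tag{A.2}$$

and $\hat{\mathtt d}(x)=1$ if and only if $\hat L(x)>0$.

Assume A($q$). For positive integers $M$ and $m$, let

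$$\omega_{M,m}(y)=\sup\{|\kappa_{x,\epsilon}(y)-p(x-y)|:\ \|x\|\le M,\ 0<\epsilon\le1/m\}.$$

By Taylor's theorem, $\omega_{M,m}(y)$ is bounded by a constant multiple of $(M+\|y\|)^q$, and it tends to zero as $m\to\infty$. Hence $E_j\omega_{M,m}\to0$. Apply the strong law to the countably many $\omega_{M,m}$ and to the monomials of degree at most $q$. We obtain an event $\Omega_0$ of probability one on which

$$\hat E_j\kappa_{x,\epsilon_j}\to Ep(x-X_j)\quad\text{for every } x \text{ and every divergent sequence.} \tag{A.3}$$

In particular, on $\Omega_0$ the quantity $\hat L(x)$ is eventually defined and equals $dw+o(1)$. Likewise $E_j\kappa_{x,\epsilon_j}\to Ep(x-X_j)$, and $b=dw+o(1)$.

If moments of order $2q$ exist, then also $E_j\omega_{M,m}^2\to0$. The same argument then gives $\hat E_j\kappa^2_{x,\epsilon_j}\to Ep^2(x-X_j)$ almost surely.

Every divergent sequence has a subsequence of one of two types. In *type I*, $w\to0$. In *type II*, $w$ has a fixed sign and is bounded away from zero.

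**Proof of Theorem 2.1 :** Fix an outcome in $\Omega_0$. It suffices to show that every divergent sequence has a subsequence along which the integral tends to zero. We may therefore assume that the sequence is of type I or II, and that $\theta\to\theta_0\in[-\infty,\infty]$.

For type I, we have $\epsilon_2/\epsilon\to1/C$. So (A.2) and (A.3) give

$$\epsilon^{-q}\hat L(x)=\theta+U(x)+o(1).$$

For type II, $\hat L(x)$ eventually has the sign of $w$, and $\theta_0$ is infinite with the same sign.

In both cases, the two indicators in the theorem converge to $I\{U(x)+\theta_0>0\}$ at every $x$ with $U(x)+\theta_0\ne0$. This covers almost every $x$, since $U$ is a non-constant polynomial. Dominated convergence proves the first assertion. The integral is an upper bound for $|\Delta_c-R(U+\theta)|$, so bounded convergence proves the second. ∎

**Proof of Theorem 2.2 :** By relabeling, assume that $E\|X_1\|^q=\infty$. By homogeneity, $p(u)\le-c\|u\|^q$ for some $c>0$. Hence $Ep(x-X_1)=-\infty$ for every $x$. Let $X$ have density $f$ and be independent of the training data, and put

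$$\hat U_{n_1,n_2}(x)=\hat E_1p(x-\cdot)-C^{-q}\hat E_2p(x-\cdot).$$

Given $k\geq 2$, choose a real $\theta_k$ with $P\{\theta_k+\hat U_{k,k}(X)>0\}>1-1/k$. By the strong law, $\hat U_{m,k}(X)\to-\infty$ almost surely as $m\to\infty$. So there is $m_k\ge k$ with $P\{\theta_k+\hat U_{m_k,k}(X)<0\}>1-1/k$.

Now set $h_2=Ch_1\exp\{\theta_k/(dh_1^q)\}$. For fixed samples, (A.2) shows that $h_1^q\hat L(X)\to\theta_k+\hat U_{n_1,n_2}(X)$ as $h_1\to\infty$. We can therefore choose one pair $h_1,h_2\ge k$ such that $P\{\hat{\mathtt d}(X)=1\}$ exceeds $1-2/k$ for the sample sizes $(k,k)$ and is less than $2/k$ for the sample sizes $(m_k,k)$. Letting $k\to\infty$ gives the two sequences. ∎

**Proof of Lemma 2.1 :** Fix $x$. Under A($k$), we may differentiate $A_j(x,\epsilon)$ under the expectation $k$ times in $\epsilon\in R$, and the derivatives are continuous. The Taylor coefficients at $\epsilon=0$ are polynomials in $x$, and $A_j(x,0)=1$. Hence $\Lambda(x,\cdot,\cdot)$ is of class $C^k$ near $\{0\}\times[-1,1]$. Also $\Lambda(x,0,w)=dw$, and

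$$\partial_w\Lambda(x,\epsilon,w)=d+\epsilon_2\,(\partial_\epsilon a_2)(x,\epsilon_2)=d+o(1) \tag{A.4}$$

as $\epsilon\to0$, uniformly for $|w|\le1$.

For small $\epsilon$, the equation $\Lambda(0,\epsilon,w)=0$ thus has a unique solution $w_0(\epsilon)\in[-1,1]$. By the implicit function theorem, $w_0$ is of class $C^k$ and $w_0(0)=0$. This defines $\psi(h)=Ch\exp\{w_0(1/h)\}$.

Put $L_0(x,\epsilon)=\Lambda(x,\epsilon,w_0(\epsilon))$. By the chain rule, its Taylor coefficients in $\epsilon$ up to order $k$ are polynomials in $x$. They vanish at $x=0$, because $L_0(0,\epsilon)=0$. Finally, (A.1) gives

$$L_0(x,\epsilon)=dw_0(\epsilon)+\epsilon^qU(x)+o(\epsilon^q).$$

Subtracting the same relation at $x=0$ shows that the coefficients below order $q$ vanish and that $Q_q=U-U(0)$. ∎

**Proof of Theorem 2.3 :** Define the random polynomials

$$W_n(x)=\sqrt n\,\big\{(\hat E_1-E_1)p(x-\cdot)-C^{-q}(\hat E_2-E_2)p(x-\cdot)\big\},\qquad G_n=\alpha+\beta Q+\gamma W_n .$$

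Since $n/n_1+n/n_2=1$, the central limit theorem shows that the coefficients of $W_n$ converge jointly in distribution to those of $W$. We first prove that, for every $x$,

$$\hat L(x)/\rho=G_n(x)+o_P(1). \tag{A.5}$$

It is enough to consider the two types of sequences. For type II, $b$ is bounded away from zero. Hence $|\alpha|=1$ and $\beta=\gamma=0$, and (A.5) follows from $\hat L(x)=b+o_P(1)$.

For type I, the mean value theorem and (A.4) give

$$\Lambda(x,\epsilon,w)-L_0(x,\epsilon)=\{d+o(1)\}\{w-w_0(\epsilon)\}.$$

At $x=0$, the left side equals $b$. Comparing the two relations and using Lemma 2.1, we get

$$L(x;h_1,h_2)=b\{1+o(1)\}+\epsilon^r\{Q(x)+o(1)\}. \tag{A.6}$$

Next, $\hat L(x)-L(x;h_1,h_2)=\xi_1-\xi_2$, where

$$\xi_j=\log\left\{1+\frac{\epsilon_j^q(\hat E_j-E_j)\kappa_{x,\epsilon_j}}{A_j(x,\epsilon_j)}\right\}.$$

The variable $\sqrt{n_j}(\hat E_j-E_j)\{\kappa_{x,\epsilon_j}-p(x-\cdot)\}$ has mean zero. Its variance tends to zero, because $E_j\omega_{M,m}^2\to0$. Since $n\le n_j$, $A_j\to1$ and $\epsilon_2/\epsilon\to1/C$, it follows that

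$$\xi_1-\xi_2=n^{-1/2}\epsilon^q\{W_n(x)+o_P(1)\}.$$

Adding this to (A.6) and dividing by $\rho$ proves (A.5).

(a) For almost every $x$, $P\{G(x)=0\}=0$. If $\gamma>0$, this holds because $\sigma(x)>0$. If $\gamma=0$, it holds because $\alpha+\beta Q$ is a non-zero polynomial. For such $x$, (A.5) and the convergence in distribution of $G_n(x)$ imply that $I\{\hat{\mathtt d}(x)=1\}=I\{G_n(x)>0\}$ with probability tending to one. By Fubini's theorem and dominated convergence,

$$E|\Delta_c-R(G_n)|\le E\int\big|I\{\hat{\mathtt d}=1\}-I\{G_n>0\}\big|\,f\to0 . \tag{A.7}$$

On a finite dimensional space of polynomials, $R$ is continuous at every non-zero polynomial, again by dominated convergence. Since $G\not\equiv0$ almost surely, $R(G_n)$ converges in distribution to $R(G)$. Together with (A.7) and the boundedness of $\Delta_c$, this proves (a).

(b) When $\gamma=0$, we have $G_n=\alpha+\beta Q$, and the assertion is contained in (A.7).

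(c) By (A.5), for every $x$,

$$P\{\hat{\mathtt d}(x)=1\}\to\Phi\left\{\frac{\alpha+\beta Q(x)}{\gamma\sigma(x)}\right\}\in(0,1).$$

This excludes convergence to a set. The formula follows from $\Delta=\pi_1+\int P\{\hat{\mathtt d}=1\}(\pi_2f_2-\pi_1f_1)$.

(d) For large $h_1$, the offset $b=dw+o(1)$ takes every value in $[-d/2,d/2]$ as $w$ varies over $[-1,1]$. Suppose that $r>q$, and take $(\alpha_i,\beta_i,\gamma_i)\to(\alpha,\beta,\gamma)$ with $\beta_i,\gamma_i>0$. For each $i$, choose $n_1,n_2$ with $|n/n_1-\lambda|\le1/i$, and then choose $h_1,h_2$ so that

$$h_1^{r-q}=\sqrt n\,\gamma_i/\beta_i,\qquad b=h_1^{-r}\alpha_i/\beta_i .$$

If $n_1,n_2$ are large enough, this is possible with all four entries at least $i$. The resulting sequence satisfies (2.1).

If $r=q$, the third entry of the vector in (2.1) is $n^{-1/2}$ times the second, which forces $\gamma=0$. The same choice of $b$, with any sufficiently large $h_1$, gives every permitted $(\alpha,\beta)$. ∎

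**Proof of Corollary 2.1 :** Since $b\to0$, we have $w\to0$ and $\rho\to0$. The first assertion follows from (A.5) and $\mathcal P(1\mid x)=1/\{1+e^{-\hat L(x)}\}$.

The numerator of $Z(x)$ is

$$\pi_2\hat f_{2h_2}(x)\{e^{\hat L(x)}-1\}=\pi_1K(0)\epsilon^d\hat L(x)\{1+o_P(1)\}.$$

By the preliminaries, $s_j^2(x)=K(0)^2\epsilon_j^{2d+2q}[\mathrm{Var}\,p(x-X_j)+o_P(1)]$. So the denominator is $\pi_1K(0)\epsilon^{d+q}n^{-1/2}\sigma(x)\{1+o_P(1)\}$. Consequently,

$$Z(x)=\sqrt n\,h_1^q\rho\,\{G_n(x)+o_P(1)\}/\sigma(x).$$

The factor $\sqrt n\,h_1^q\rho$ tends to $1/\gamma\in(0,\infty]$. The remaining assertions follow, using $-\log\{1-\Phi(z)\}\sim z^2/2$ as $z\to\infty$. ∎

The next two proofs use a classical fact about powers of the norm (see e.g., Reznick, 1995). We include a proof for completeness.

**Lemma A.1 :** *For every polynomial $F$ of degree at most $m$, there is a polynomial $T$ with $F(x)=T(\partial)\|x\|^{2m}$. There is also a bounded function $g$, supported in the unit ball, with $F(x)=\int\|x-y\|^{2m}g(y)\,dy$.*

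**Proof :** If $Y$ is a standard normal vector, then $\|x\|^{2m}=\nu E(x'Y)^{2m}$ for a constant $\nu>0$. For a non-zero homogeneous $T$ of degree $m$, this gives

$$T(\partial)^2\|x\|^{2m}=\nu\,(2m)!\,ET(Y)^2>0.$$

So the linear map $T\mapsto T(\partial)\|x\|^{2m}$ is injective, and hence bijective, on homogeneous polynomials of degree $m$. Every monomial of lower degree is a derivative of such a polynomial, which proves the first claim.

For the second, use the Riesz representation on the polynomials of degree at most $2m$, with the $L^2$ inner product of the unit ball. It gives $g$, equal to a polynomial on the ball and zero outside, with $\int\varphi g=\{T(-\partial)\varphi\}(0)$ for all such polynomials $\varphi$. Take $\varphi(y)=\|x-y\|^{2m}$. ∎

**Proof of Theorem 3.1 :** Here $p(u)=c_1\|u\|^2$, so the case of unequal priors follows from $Q_2=U-U(0)$.

Let $\pi_1=\pi_2$, so that $C=1$. Put $t=\epsilon^2$ and $M(x)=E\|x-X_2\|^2\doteq\|x-\mu_2\|^2$. For every $m$,

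$$A_j(x,\epsilon)=\sum_{i=0}^mc_it^iE\|x-X_j\|^{2i}+o(t^m).$$

In particular, $\epsilon\,\partial_\epsilon a_2(x,\epsilon)=2c_1M(x)t+o(t)$. Apply the mean value theorem to $w\mapsto a_2(x,\epsilon e^{-w})$ between $0$ and $w_0=w_0(\epsilon)$. Then (A.1) becomes

$$L_0(x,\epsilon)=dw_0+\{a_1(x,\epsilon)-a_2(x,\epsilon)\}+w_0t\{2c_1M(x)+o(1)\}. \tag{A.8}$$

If $l$ exists, then $a_1-a_2=c_lD_l(x)t^l+o(t^l)$. Setting $x=0$ in (A.8) yields

$$w_0=-d^{-1}c_lD_l(0)t^l+o(t^l). \tag{A.9}$$

(a) Substituting (A.9) into (A.8) gives $L_0=c_l\{D_l(x)-D_l(0)\}t^l+o(t^l)$, as required.

(b) We have $a_1-a_2=\log(1+z)$, where

$$z=\frac{A_1-A_2}{A_2}=c_l\delta t^l+\{c_{l+1}D_{l+1}(x)-c_1c_l\delta M(x)\}t^{l+1}+o(t^{l+1}).$$

Also $\log(1+z)=z-c_l^2\delta^2t^{2l}/2+o(t^{l+1})$, and the middle term does not depend on $x$. By (A.9), the last term of (A.8) is $-(2/d)c_1c_l\delta M(x)t^{l+1}+o(t^{l+1})$.

Let $Q^*$ be the polynomial displayed in (b). Subtracting $L_0(0,\epsilon)=0$ from (A.8), we obtain

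$$L_0(x,\epsilon)=\{Q^*(x)-Q^*(0)\}t^{l+1}+o(t^{l+1}).$$

It remains to check that $Q^*$ is not constant. We use the identity

$$\mathrm{Lap}\,\|x-y\|^{2i+2}=2(i+1)(2i+d)\|x-y\|^{2i}. \tag{A.10}$$

It gives $\mathrm{Lap}\,Q^*=\Gamma_l\delta$, where

$$\begin{aligned}\Gamma_l&=2(l+1)(2l+d)c_{l+1}-2(d+2)c_1c_l\\&=\frac{2(-1)^{l+1}}{l!}\big\{(2l+d)E(V^{l+1})-(d+2)E(V)E(V^l)\big\}.\end{aligned}$$

Since $E(V^{l+1})\ge E(V)E(V^l)>0$, the expression in braces is positive for $l\ge2$. For $l=1$ it equals $(d+2)\mathrm{Var}(V)$, which is positive unless $K$ is Gaussian. Thus $\Gamma_l\ne0$.

(c) A constant $D_1$ means that $\mu_1=\mu_2$ and that the total variances differ by $\delta$. The convolution therefore makes $D_1\equiv0$. Let $V\equiv v$, so that $S_{jh}=f_j*N(0,h^2\mathbf I_d/(2v))$. Convolving $f_j$ as stated and replacing $h_j^2$ by $h_j^2-2v|\delta|/d$ leaves $S_{jh_j}$ unchanged. By the uniqueness in Lemma 2.1, this maps the old critical curve onto the new one, with the same values of $L$. It changes $h_1$ by a factor $1+o(1)$, so $r$ and $Q$ are unchanged.

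(d) Equal moments clearly give $D_i\equiv0$ for all $i$. Conversely, with $F$ and $T$ as in Lemma A.1,

$$EF(-X_1)-EF(-X_2)=\{T(\partial)D_m\}(0).$$

So all moments agree if all the $D_m$ vanish. In that case $a_1-a_2=o(t^m)$ for every $m$. Then (A.8) gives first $w_0=o(t^m)$ and then $L_0=o(t^m)$. Hence $r=\infty$. ∎

**Proof of Theorem 3.2 :** For unequal priors, $Q$ is quadratic. In case (a) of Theorem 3.1, $\mathrm{Lap}\,D_l$ is a multiple of $D_{l-1}\equiv0$ by (A.10). In case (b), $\mathrm{Lap}\,Q=\Gamma_l\delta$. When $r<\infty$, case (c) reduces to these two. This proves the first assertion.

For the converse, fix $m\ge\max(3,\deg F)$, and let $f_2$ be uniform on the unit ball. We take $f_1=f_2+\eta g$, where $g$ is supplied by Lemma A.1. This is a density for small $\eta>0$, provided that $\int g=0$. Write $J_i(x)=\int\|x-y\|^{2i}g(y)\,dy$, so that $J_0=\int g$ and $D_i=\eta J_i$.

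If $\mathrm{Lap}\,F=0$, choose $g$ with $J_m=F/c_m$. By (A.10), $J_i\equiv0$ for $0\le i<m$. Theorem 3.1(a) now gives $Q\doteq\eta F$.

If $\mathrm{Lap}\,F\ne0$, put $l=m-1\ge2$ and $\delta_0=(\mathrm{Lap}\,F)/\Gamma_l$. Choose $g$ with

$$c_{l+1}J_{l+1}(x)=F(x)+(1+2/d)\,c_1c_l\,\delta_0\|x\|^2 .$$

By the definition of $\Gamma_l$, we have $\mathrm{Lap}\,J_{l+1}=2(l+1)(2l+d)\delta_0$. By (A.10), $J_l\equiv\delta_0$ and $J_i\equiv0$ for $0\le i<l$. Since $\mu_2=0$, Theorem 3.1(b) with $\delta=\eta\delta_0$ gives $Q\doteq\eta F$. ∎

**Proof of Theorem 3.3 :** Write $K_h=h^{-d}K(\cdot/h)$. Let $\mathcal G$ be the space of real Schwartz functions whose Fourier transforms are supported in $\{1\le\|\xi\|\le2\}$. Members of $\mathcal G$ have integral zero. Convolution with $K$ maps $\mathcal G$ onto itself, because the Fourier transform of $K$ is smooth, even and positive.

Every real polynomial of degree at most $m$ is the Taylor polynomial of order $m$, at the origin, of some member of $\mathcal G$. Otherwise, there would be a non-zero real polynomial $T$ with $\{T(\partial)\varphi\}(0)=0$ for all $\varphi\in\mathcal G$. The annulus is symmetric, so taking real and imaginary parts extends this to complex $\varphi$ with the same Fourier support. By Fourier inversion, $T(\mathrm i\xi)$ would vanish on the annulus, which is impossible.

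Let $F=\sum_{i=0}^mF^{(i)}$ be a polynomial, written as the sum of its homogeneous parts. Choose $\varphi_i\in\mathcal G$ with $(K*\varphi_i)(u)=F^{(i)}(u)+O(\|u\|^{m+1})$, and define

$$g_{F,h}(y)=e^{-h}\sum_{i=0}^mh^i\varphi_i(y/h).$$

As $h\to\infty$, these functions have three properties.

(1) $e^h(K_h*g_{F,h})(x)=\sum_ih^i(K*\varphi_i)(x/h)\to F(x)$, uniformly on compact sets.

(2) For each $k$, $\sup_y(1+\|y\|)^k|g_{F,h}(y)|=O(h^{m+k}e^{-h})\to0$.

(3) For fixed $h'$, $\sup|K_h*g_{F,h'}|=O[\exp\{-h^2/(2h'^2)\}]=o(e^{-h})$. This holds because the Fourier transform of $g_{F,h'}$ vanishes for $\|\xi\|<1/h'$.

Let $F_1,F_2,\dots$ list the non-zero polynomials with rational coefficients, each infinitely often. Put $H_0=0$. By (1)–(3), we can successively choose $H_k\ge H_{k-1}+1$ so that the functions $g_k=g_{F_k,H_k}$ satisfy

$$\sup_{\|x\|\le k}\Big|e^{H_k}\Big(K_{H_k}*\sum_{i\le k}g_i\Big)(x)-F_k(x)\Big|\le\frac1k,\qquad \sup_y(1+\|y\|)^k|g_k(y)|\le2^{-k}e^{-H_{k-1}} .$$

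The series $g=\sum_kg_k$ converges in every polynomially weighted supremum norm. So $g$ decays faster than any power, and $\int g=0$. Since $\sup|\sum_{i>k}g_i|\le2^{-k}e^{-H_k}$, we have

$$\sup_{\|x\|\le k}\big|e^{H_k}(K_{H_k}*g)(x)-F_k(x)\big|\le k^{-1}+2^{-k}. \tag{A.11}$$

In particular, $g\not\equiv0$. Put $\nu=\int g^+=\int g^-$, $f_1=g^+/\nu$ and $f_2=g^-/\nu$. These densities have all moments. Their product is zero, so the Bayes risk is zero.

At stage $k$, take $h_1=h_2=H_k$. Since $K$ is bounded, we can take $n_1=n_2\ge k$ so large that $\mathrm{Var}\{e^{H_k}\hat f_{jH_k}(x)\}\le1/k$ for all $x$ and $j=1,2$. Fix a non-zero rational polynomial $F$, and let $k\to\infty$ through the indices with $F_k=F$. By (A.11), for every $x$,

$$\nu e^{H_k}\{\hat f_{1H_k}(x)-\hat f_{2H_k}(x)\}\to F(x)\quad\text{in probability}.$$

Hence the classifier converges to $\{F>0\}$.

Now let $B$ be a Borel set. There are compact sets $B_1\subset B$ and $B_2\subset B^c$ whose union has $f$-probability arbitrarily close to one. By the Weierstrass theorem, some rational polynomial is positive on $B_1$ and negative on $B_2$. A diagonal choice of the indices $k$ therefore gives convergence to $B$.

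Finally, reverse the decisions of the Bayes rule on the half-space $\{x_1\le s\}$. The error of the resulting rule increases continuously from 0 to 1 as $s$ goes from $-\infty$ to $\infty$. So every number in $[0,1]$ is a limit of $\Delta$. ∎
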